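# Sharp oracle inequalities and the regularization threshold of the risk-based discrepancy principle for the Landweber iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the risk-based discrepancy principle of Benvenuto and Campi, whose regularization property was stated for a fixed matrix and without a rate. We assume that the singular values are of order $i^{-p}$, with any $p>0$, and that the noise is white, with independent components and sufficiently many moments. For every object, we prove a non-asymptotic bound on the expected gap between the error of the selected iterate and that of the best iterate for the same data. We then let the number $M$ of data grow, with known noise variance and rank much larger than $\sqrt M$, and we identify a critical level $\Gamma$, of order $\sigma^2M^{p+1/2}$ when $p>1/2$. Under non-degeneracy conditions, the rule converges if and only if $\Gamma\to0$. If, in addition, the spectrum is asymptotically a power law, the gap is negligible with respect to the minimal risk if and only if $\Gamma$ is. In this range the rule satisfies an oracle inequality with leading constant one.

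*Keywords:* Landweber algorithm, Discrepancy principle, Oracle inequality, Regularization, Inverse problems

## 1. Introduction

The Landweber iteration [1] is one of the basic regularization methods for linear inverse problems [2]. With noisy data, its accuracy depends on when it is stopped. Under white noise, the rules for making this choice fall into two groups.

Rules in the first group compare a whole family of reconstructions. They include the minimization of unbiased risk estimates [3, 4, 5], which can reach the minimal reconstruction risk with asymptotic constant one when the singular values decay polynomially [4].

Rules in the second group monitor a residual while the iteration runs. The work closest to ours is that of Blanchard, Hoffmann and Reiß [6] on the discrepancy principle with a constant threshold, under Gaussian noise and after a prescribed number of initial steps. They bound the reconstruction error up to a constant factor, and obtain an oracle inequality for the Landweber method on a restricted class of objects. The papers [6, 7] also show the critical role of $\sqrt M$, where $M$ is the number of data. This is the size of the fluctuation of the squared noise norm, and it reappears for conjugate gradients [8]. The dependence on $M$ can be reduced by smoothing the residual [9, 10, 11, 12] or by varying the discretization [13], with guarantees up to constant or logarithmic factors.

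The risk-based discrepancy principle (RDP) of Benvenuto and Campi [14] belongs to the second group. It stops when an unbiased estimate of the risk increment becomes non-negative, and is thus a statistical relative of the monotone error rule [15]. The main theorem of [14] states that, for a fixed matrix, the mean squared error vanishes with the noise level. This does not distinguish the RDP from the generalized inverse, which has the same property. It also leaves unexplained why, in the simulations of [14], the RDP is almost as accurate as the best iterate.

In this paper we compare the RDP, as it stands, with the best iterate for the observed data. We assume singular values of order $i^{-p}$ and independent noise components with sufficiently many moments. We obtain a non-asymptotic oracle inequality for every object, which also allows an estimated variance. For example, consider an exact power law with $p>1/2$, and let $n$ be the effective dimension associated with the minimal risk. If $n$ lies between $\sqrt M$ and a small fraction of the rank, the relative excess error is at most of order $M/n^2$, and this order is attained. If the norm of the noise is known, the order improves to $1/n$, independently of $M$. Matching lower bounds turn the regularization theorem of [14] into a necessary and sufficient condition for problems of growing size. To our knowledge, the literature contains no oracle inequality with leading constant one in the reconstruction error for a discrepancy principle under white noise. The proofs rest on the convexity of the squared bias in the iteration number, which makes a local test globally informative. Section 2 contains the results and their proofs, Section 3 applies them to three model problems, and Section 4 concludes.

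## 2. An oracle inequality for the risk-based stopping rule

Let $A\in\mathbb R^{M\times N}$ have rank $r\ge1$. We observe $y^\sigma=y^*+\sigma\xi$, where $y^*=Ax^*$, $x^*\in\ker(A)^\perp$, and $\xi$ has mean zero and covariance $I$. The Landweber iterates are

$$x_0=0,\qquad x_{k+1}=x_k-\tau A^T(Ax_k-y^\sigma). \tag{1}$$

We denote by $2>\lambda_1\ge\dots\ge\lambda_r>0$ the non-zero eigenvalues of $\tau AA^T$. We set $q_i=1-\lambda_i$ and $Q=I-\tau AA^T$, so that $y^\sigma-Ax_k=Q^ky^\sigma$. The RDP selects the first index $K\geq0$ at which

$$\|Q^ky^\sigma\|^2\le\frac\tau2\|A^TQ^ky^\sigma\|^2+\hat\sigma^2\operatorname{tr}Q^k. \tag{2}$$

The rule of [14] has $\hat\sigma=\sigma$. We allow $\hat\sigma$ to be any random variable, possibly dependent on the data. If (2) never holds, we put $K=\infty$ and $x_\infty=A^\dagger y^\sigma$. This convention is needed, because the finiteness asserted in [14, Theorem 4] can fail when $r<M$: take $A=(1,0)^T$, $\tau=1$, $\hat\sigma=\sigma$ and $\xi_2^2>2$.

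We define the error, the minimal risk and the excess error by

$$\ell_k=\|x_k-x^*\|^2,\qquad \mathcal R^*=\inf_k\mathbb E\,\ell_k,\qquad \mathcal E=\mathbb E\big(\ell_K-\inf_k\ell_k\big). \tag{3}$$

Clearly $\mathcal E\le\mathbb E\,\ell_K\le\mathcal R^*+\mathcal E$. For a fixed matrix, [14, Theorem 5] follows from an elementary estimate.

**Theorem 1. Fixed matrix.** *If $\hat\sigma=\sigma$, then $\mathbb E\,\ell_K\le 8\tau\sigma^2M/((2-\lambda_1)\lambda_r)$ for every $x^*$.*

PROOF. If $K<\infty$, inequality (2) gives $(1-\lambda_1/2)\|Ax_K-y^\sigma\|^2\le\sigma^2M$. If $K=\infty$, then $\|Ax_K-y^*\|\le\sigma\|\xi\|$. In both cases
$$\|Ax_K-y^*\|^2\le\frac{4\sigma^2M}{2-\lambda_1}+2\sigma^2\|\xi\|^2.$$
Since $x_K-x^*\in\ker(A)^\perp$, we have $\ell_K\le\tau\|Ax_K-y^*\|^2/\lambda_r$, and we take expectations. $\square$

This bound shows no gain over the generalized inverse. To go further, fix $p>0$, and put $m=2p$ if $p>1/2$ and $m=2$ otherwise. Fix also $\nu>2m+2$, $C_0\ge2$ and $C_1$. From now on we assume:

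**(H1)** $C_0^{-1}\le\lambda_i\,i^{2p}\le C_0$ for $i\le r$, $\ \lambda_1\le2-C_0^{-1}$, and $\lambda_r\le C_0^{-1}$.

**(H2)** The components of $\xi$ are independent and $\mathbb E|\xi_j|^{2\nu}\le C_1$.

The last condition in (H1) is automatic for large $r$. The positive constants $c,C$ depend only on $p,\nu,C_0,C_1$, and $\asymp$ means equality up to such constants. We write $\|\cdot\|_\nu$ for the $L^\nu$ norm of a random variable.

We use two classical inequalities. By Whittle's inequalities [16], for a deterministic vector $a$ and symmetric matrix $B$,

$$\|\langle a,\xi\rangle\|_\nu\le C\|a\|,\qquad \|\langle\xi,B\xi\rangle-\operatorname{tr}B\|_\nu\le C(\operatorname{tr}B^2)^{1/2}. \tag{4}$$

By Móricz's maximal inequality [17], if $\nu>2$, $u_i\geq0$ and $\|S_k-S_j\|_\nu^2\le u_{j+1}+\dots+u_k$ for all $j<k$, then $\|\sup_k|S_k-S_0|\|_\nu^2\le C\sum_iu_i$. The next lemma is a finite-moment version of the maximal inequalities used for ordered smoothers [3].

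**Lemma 2.** *Let $w_k\ge0$ be a monotone sequence. Suppose that $\|S_k\|_\nu^2\le w_k$ and $\|S_k-S_j\|_\nu^2\le|w_k-w_j|$ for all $j,k$. Then, for every $\varepsilon>0$,*
$$\big\|\sup_k(|S_k|-\varepsilon w_k)_+\big\|_{m+1}\le C/\varepsilon .$$

PROOF. The set $\{k:w_k\le w\}$ is an interval of integers, so the supremum of $|S_k|$ over it has $L^\nu$ norm at most $C\sqrt w$. Let $u>0$. If $h\ge0$ is the least integer with $w_k\le2^hu/\varepsilon^2$, then $\varepsilon w_k+u/\varepsilon\ge2^{h-1}u/\varepsilon$. Markov's inequality gives
$$\mathbb P\big(\exists k:\ |S_k|>\varepsilon w_k+u/\varepsilon\big)\le C\sum_{h\ge0}(2^hu)^{-\nu/2}\le Cu^{-\nu/2}.$$
The claim follows because $\nu/2>m+1$. $\square$

The effective dimension after $t$ steps is
$$d(t)=\sum_{i\le r}\min(1,t\lambda_i),\qquad d_1=d(1)\ge C_0^{-1}.$$
The function $d$ is concave and non-decreasing, $d(t)/t$ is non-increasing, and

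$$r\min(1,t\lambda_r)\le d(t)\le r,\qquad 0\le M-\operatorname{tr}Q^k\le2d(k). \tag{5}$$

With $\phi(z)=e^{-z}-e^{-2z}$ and $\kappa\in[C_0^{-1},C_0]$, we define
$$v(t)=\sum_{i\le r}\phi(t\lambda_i),\qquad \psi_\kappa(t)=\int_0^r\phi(t\kappa u^{-2p})\,du,\qquad W_\kappa(t)=\sum_{i\le r}\min(1,t\lambda_i)\,|\lambda_ii^{2p}-\kappa|.$$
Here $v$ describes the increments of the variance, and $\psi_\kappa$ is its counterpart for an exact power law. The concave function $W_\kappa\le C_0d$ measures the departure from that law.

**Lemma 3.** *There are constants $c_1\in(0,1]$ and $c_2\in(0,1/4]$ with the following properties.*

*(i) $v\le d$ everywhere, and $v\ge c_1d$ on $[0,1/\lambda_r]$.*

*(ii) $|v-\psi_\kappa|\le C(1+W_\kappa)$.*

*(iii) Let $\psi=\psi_\kappa$ if $p>1/2$ and $\psi=v$ if $p\le1/2$. Then $t\psi'(t)\ge c\,d(t)$ for $0<t\le c_2/\lambda_r$, and*
$$d(s)\ge c\,(s/t)^{1/m}d(t)\qquad\text{for }1\le t\le s\le c_2/\lambda_r. \tag{6}$$

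*(iv) If $\kappa=\lambda_rr^{2p}$, then $e^{2\lambda_rt}\psi_\kappa(t)$ is non-decreasing on $[0,\infty)$.*

PROOF. (i) We have $\phi(z)\le\min(1,z)$, which gives the upper bound. Let $t\le1/\lambda_r$, and let $j<r$ be the number of indices with $t\lambda_i>1$. For $j/2<i\le j$, (H1) gives $1<t\lambda_i\le Ct\lambda_{j+1}\le C$, so $\phi(t\lambda_i)\ge c$. For $i>j$ we have $\phi(t\lambda_i)\ge ct\lambda_i$. Summation gives the lower bound.

(ii) The function $\chi(z)=z\phi'(z)$ satisfies $|\chi(z)|\le C\min(1,z)$. The mean value theorem in the variable $\log z$ gives
$$|\phi(t\lambda_i)-\phi(t\kappa i^{-2p})|\le C\min(1,t\lambda_i)\,|\lambda_ii^{2p}-\kappa|.$$
Moreover, $u\mapsto\phi(t\kappa u^{-2p})$ has total variation at most $1/2$. This bounds the difference between its sum over $1,\dots,r$ and its integral over $(0,r)$.

(iii) Let $p>1/2$. By scaling, $\int_0^\infty\phi(t\kappa u^{-2p})\,du=\gamma(t\kappa)^{1/m}$ with $0<\gamma<\infty$. Differentiating and using $\chi(z)\le z$, we get
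$$t\psi_\kappa'(t)\ge\frac\gamma m(t\kappa)^{1/m}-Ctr^{1-m}\ge t^{1/m}\big(c-C(t\lambda_r)^{1-1/m}\big).$$
Comparison with an integral gives $d(t)\le Ct^{1/m}$ for all $t$. The indices $i\le\min(r,t^{1/m})$ give $d(t)\ge ct^{1/m}$ for $1\le t\le1/\lambda_r$. Both claims follow for small $c_2$.

Let $p\le1/2$, and let $j$ be the number of indices with $t\lambda_i>1/10$. If $j\ge1$, then $t\lambda_i\ge cj/i$ for $j\le i\le r$. Hence $d(t)\ge cj\log(r/j)$ and $c_2\ge t\lambda_r\ge cj/r$. For small $c_2$ this forces $j\le d(t)/6$. Since $\chi(z)\ge z/2$ on $[0,1/10]$ and $\chi\ge-1$, we obtain
$$tv'(t)\ge\tfrac12(d(t)-j)-j\ge\tfrac14d(t).$$
Also $td'(t)\ge d(t)-j\ge d(t)/2$ almost everywhere, which integrates to (6).

(iv) Since $\phi(t\lambda)=\int_\lambda^{2\lambda}te^{-ts}ds$, we have $\psi_\kappa(t)=t\int_0^\infty e^{-ts}\rho(s)\,ds$, where $\rho(s)$ is the length of $\{0<u\le r:\ s/2\le\kappa u^{-2p}\le s\}$. For $s\ge2\lambda_r$, this length is a multiple of $s^{-1/(2p)}$, so it decreases. In the identity
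$$e^{2\lambda_rt}\psi_\kappa(t)=t\int_0^{2\lambda_r}e^{t(2\lambda_r-s)}\rho(s)\,ds+\int_0^\infty e^{-z}\rho(2\lambda_r+z/t)\,dz,$$
both terms are therefore non-decreasing in $t$. $\square$

Replacing $(A,x^*,y^\sigma,\hat\sigma)$ by $(\sqrt\tau A,\ x^*/(\sigma\sqrt\tau),\ y^\sigma/\sigma,\ \hat\sigma/\sigma)$ leaves $K$ unchanged and divides every $\ell_k$ by $\tau\sigma^2$. In the next definitions, in Lemmas 4 and 5 and in all remaining proofs, we therefore take $\tau=\sigma=1$ and write $y=y^\sigma$.

Let $f_k=(\ell_{k+1}-\ell_k)/2$, and let $\bar f_k$ be the right side of (2) minus its left side. Thus $K$ is the first index with $\bar f_k\ge0$. The squared bias $B_k=\|\mathbb Ex_k-x^*\|^2$ satisfies $B_k-B_{k+1}=2b_k$, where
$$b_k=\tfrac12\langle y^*,(Q^{2k}+Q^{2k+1})y^*\rangle .$$
By (H1), $|q_i|\le1-\lambda_r$ and $1+q_i\ge C_0^{-1}$. Hence

$$0\le b_{k+1}\le e^{-2\lambda_r}b_k,\qquad \|Q^ky^*\|^2\le2C_0b_k. \tag{7}$$

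The variance supplied to the rule enters our bounds only through the scale-invariant quantity
$$\eta=\big(M\hat\sigma^2-\|y^\sigma-y^*\|^2\big)/\sigma^2 .$$
If $\hat\sigma=\sigma$, then $\|\eta\|_{m+1}\le C\sqrt M$ by (4). If the noise norm is known, the choice $\hat\sigma^2=\|y^\sigma-y^*\|^2/M$ gives $\eta=0$.

The following lemma strengthens the unbiasedness result of [14] to an estimate that holds simultaneously for all iterates.

**Lemma 4.** *For every $\varepsilon\in(0,1/2]$ there is a random variable $H_0\ge d_1$, with $\|H_0\|_{m+1}\le C(d_1+1/\varepsilon)$, such that for all $k\ge j\ge0$*
$$\max\Big\{|f_k-v(k)+b_k|,\ \Big|\bar f_k-v(k)+b_k-\eta\frac{\operatorname{tr}Q^k}M\Big|\Big\}\le\varepsilon\,(d(k)+b_k)+H_0, \tag{8}$$
$$|f_k|\le C(b_j+r+H_0)\,e^{-\lambda_r(k-j)}. \tag{9}$$

PROOF. Put $D_k=\frac12\langle y,(Q^{2k}+Q^{2k+1})y\rangle$. As in [14], expanding the square in $\ell_{k+1}$ gives $f_k=\langle\xi,Q^ky\rangle-D_k$, while $\bar f_k=\hat\sigma^2\operatorname{tr}Q^k-D_k$. Define
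$$X_k=\langle Q^ky^*,\xi\rangle,\qquad U_k=\langle\xi,(I-Q^k)\xi\rangle-\operatorname{tr}(I-Q^k),\qquad Z=\|\xi\|^2-M,$$
$$Y_k=X_{2k}+X_{2k+1}-\tfrac12(U_{2k}+U_{2k+1}),\qquad v_k=\sum_{i\le r}\big(q_i^k-\tfrac12q_i^{2k}-\tfrac12q_i^{2k+1}\big).$$
Substituting $y=y^*+\xi$ and $\hat\sigma^2=1+(\eta+Z)/M$, we find
$$f_k=v_k-b_k+X_k-U_k-Y_k,$$
$$\bar f_k=v_k-b_k+\eta\frac{\operatorname{tr}Q^k}M-Z\,\frac{M-\operatorname{tr}Q^k}M-Y_k .$$

We first replace $v_k$ by $v(k)$. We have $|q_i^k-e^{-k\lambda_i}|\le2\lambda_i$. This is trivial if $\lambda_i>1$, and otherwise the left side is at most $k\lambda_i^2e^{-(k-1)\lambda_i}/2\le\lambda_i/2$. Also $|q_i^{2k}-q_i^{2k+1}|\le\lambda_i$. Thus $|v_k-v(k)|\le Cd_1$.

Next, $(1-q_i^h)^2\le2C_0(1-q_i^{2h})$ for all $h\geq0$. By (4), Lemma 2 therefore applies to $X_k$ with $w_k$ a constant multiple of $\|Q^ky^*\|^2$, which is at most $Cb_k$.

Since $\operatorname{tr}(Q^k-Q^j)^2\le2\sum_i|q_i^k-q_i^j|$, Lemma 2 also applies to $U_k$, with $w_k$ a constant multiple of
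$$\sum_{i\le r}\lambda_i\sum_{h<k}|q_i|^h\le2C_0\,d(k).$$

Finally, by (5) and $d(k)\le M$, the term containing $Z$ is at most $\varepsilon'd(k)+Z^2/(M\varepsilon')$ in modulus, for any $\varepsilon'>0$. By (4), $\|Z^2/M\|_{m+1}\le C$.

We take $\varepsilon'$, here and in Lemma 2, to be a small constant multiple of $\varepsilon$. Since $b_k$ is non-increasing and $d(2k+1)\le2d(k)+d_1$, we obtain (8), with an $H_0$ for which also $|U_k|\le d(k)+H_0$ for all $k$.

Let $P$ be the orthogonal projection onto the range of $A$. As $U_k\to\|P\xi\|^2-r$, we have $\|P\xi\|^2\le2r+H_0$. The contributions of $\ker(A^T)$ to $\langle\xi,Q^ky\rangle$ and to $D_k$ cancel, so
$$|f_k|\le\|P\xi\|\,\|Q^kPy\|+\|Q^kPy\|^2 .$$
Now (9) follows from $\|Q^kPy\|\le e^{-\lambda_r(k-j)}(\|Q^jy^*\|+\|P\xi\|)$ and (7). $\square$

We call $t\ge1$ *admissible* if $\mathcal R^*\le\tau\sigma^2t\,d(t)$. Let $t_*$ be the least admissible value and $n_*=d(t_*)$. Thus $\mathcal R^*=\tau\sigma^2t_*n_*$ whenever $t_*>1$.

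**Lemma 5.** *If $t$ is admissible and $4t/c_1\le1/\lambda_r$, then $b_k\le d(t)$ for all $k\ge5t/c_1$.*

PROOF. We have $(1-e^{-z})^2\ge z\phi(z)$. Moreover, at most $d_1$ eigenvalues exceed $1$, and each of them satisfies $s\phi(s\lambda_i)\le1$. For $j\ge s$, the variance of $x_j$ is therefore
$$\sum_{i\le r}\frac{(1-q_i^j)^2}{\lambda_i}\ \ge\ s\sum_{\lambda_i\le1}\phi(s\lambda_i)\ \ge\ s\,v(s)-d_1. \tag{10}$$
For $s=4t/c_1$, this is at least $3t\,d(t)$ by Lemma 3(i). Choose $j$ with $\mathbb E\,\ell_j\le2t\,d(t)$. Then $j<4t/c_1$, and for $k\ge5t/c_1$ we get
$$2t\,b_k\le2(k-j)b_k\le B_j\le2t\,d(t).\qquad\square$$

We can now state the main estimate.

**Theorem 6. Oracle inequality.** *Assume (H1) and (H2). There is a constant $c_*>0$ such that the following holds for every $x^*$, every $\hat\sigma$ and every admissible $t$. Put $n=d(t)$,*
$$\omega(t)=\begin{cases}0,& n\le c_*r,\ p\le1/2,\\ \min_\kappa W_\kappa(t)/n,& n\le c_*r,\ p>1/2,\\ r^{-1}\sum_{i\le r}|\lambda_ii^{2p}-\lambda_rr^{2p}|,& n>c_*r,\end{cases}$$
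*and*
$$\Delta=\frac1{\sqrt n}+\frac{d_1+\|\eta\|_{m+1}}n+\omega(t).$$

*(a) If $n\le c_*r$, then $\mathbb P(K>Ct)\le C\Delta^2$ and*
$$\mathcal E\le C\,\tau\sigma^2tn\,(\Delta^2+\Delta^{m+1}). \tag{11}$$

*(b) If $n>c_*r$, then*
$$\mathcal E\le C\,\tau\sigma^2tn\,\Delta\log(e+1/\Delta). \tag{12}$$

PROOF. We apply Lemma 4 with $\varepsilon=\min(\varepsilon_0,n^{-1/2})$, where $\varepsilon_0\le c_1/2$ is a small constant. Set
$$H=H_0+|\eta|,\qquad G=(\varepsilon+\omega(t))\,n+H .$$
Then $\|G\|_{m+1}\le Cn\Delta$. Since $|\operatorname{tr}Q^k|\le M$,
$$f_k\text{ and }\bar f_k\text{ differ from }v(k)-b_k\text{ by at most }\varepsilon(d(k)+b_k)+H. \tag{13}$$
We argue for a fixed realization and take expectations at the end.

*Step 1: a rough bound.* Let $j_0$ be the first index with $b_{j_0}\le4(r+H)$. By (13), $f_k$ and $\bar f_k$ are negative for $k<j_0$. Hence $K\ge j_0$ and $\inf_k\ell_k=\inf_{k\ge j_0}\ell_k$. By (9),
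$$|f_k|\le C(r+H)e^{-\lambda_r(k-j_0)}\quad(k\ge j_0),\qquad \ell_K-\inf_k\ell_k\le C(r+H)/\lambda_r. \tag{14}$$

*Step 2: location of $K$ and of the best iterate.* Let $L=16/c_1$ and require $2c_*L\le c_2$. In Steps 2 and 3 we suppose that $n+H\le2c_*r$. Define $s$ by $d(s)=L(n+H)$. Concavity, (5) and (6) give
$$Lt\le s\le c_2/\lambda_r,\qquad s\le Ct\,(1+H/n)^m. \tag{15}$$
Let $k_1=\lfloor s\rfloor\ge s/2$. Then $c_1d(k_1)\ge8(n+H)$, and Lemma 5 gives $b_k\le n$ for $k\ge k_1$. By (13) and Lemma 3(i),
$$\min(f_k,\bar f_k)\ge\tfrac12c_1d(k)-2n-H\ge\tfrac14c_1d(k)>0\qquad(k_1\le k\le1/\lambda_r).$$
In particular, $K\le k_1$. As $d(k)\ge r/2$ for $k\ge1/(2\lambda_r)$, the sum of these $f_k$ is at least $c_1r/(32\lambda_r)$.

For $k>1/\lambda_r$, we have $-f_k\le(\varepsilon_0+4c_*)r$ by (13) and $|f_k|\le Cre^{-\lambda_r(k-k_1)}$ by (9). Taking the geometric mean of the two bounds, the negative parts of these $f_k$ sum to at most $C\sqrt{\varepsilon_0+4c_*}\;r/\lambda_r$. We fix $\varepsilon_0$ and $c_*$ so small that this is less than $c_1r/(32\lambda_r)$. Then $\ell_k\ge\ell_{k_1}$ for all $k\ge k_1$, so $\ell_k$ attains its infimum at some $k^\circ\le k_1$.

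*Step 3: the error between $K$ and $k^\circ$.* Let $\psi$ be as in Lemma 3(iii), with the minimizing $\kappa$ if $p>1/2$, and put $g_k=\psi(k)-b_k$.

We claim that $|v(k)-\psi(k)|\le CG$ for $k\le k_1$. Only $p>1/2$ needs an argument, and there we use Lemma 3(ii). If $H\le n$, then $s\le Ct$ and $W_\kappa(s)\le CW_\kappa(t)=C\omega(t)n$. If $H>n$, then $W_\kappa(s)\le C_0d(s)\le CH$. This proves the claim.

Since $b_k\le|g_k|+\psi(k)\le|g_k|+C(n+H)$, (13) now yields a constant $C_2$ such that
$$\max\{|f_k-g_k|,\ |\bar f_k-g_k|\}\le\tfrac12|g_k|+C_2G \tag{16}$$
for $k\le k_1$. Moreover, Lemma 3(iii) and (7) give
$$g_{k+1}-g_k\ge c\,d(s)/s\qquad(k<k_1). \tag{17}$$

If $g_k<-2C_2G$, then $f_j$ and $\bar f_j$ are negative for all $j\le k$, so both $K$ and $k^\circ$ exceed $k$. If $g_k>2C_2G$, they are positive for $k\le j\le k_1$, so neither $K$ nor $k^\circ$ exceeds $k$. Every $k$ with $\min(K,k^\circ)\le k<\max(K,k^\circ)$ therefore satisfies $|g_k|\le2C_2G$, and hence $|f_k|\le4C_2G$.

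By (17), there are at most $1+CGs/d(s)$ such indices. The first term can be absorbed in the second, because $G\ge d_1\ge d(s)/s$. Using (15), we obtain
$$\ell_K-\inf_k\ell_k\le CG^2\frac s{d(s)}\le Ctn\big((G/n)^2+(G/n)^{m+1}\big). \tag{18}$$

*Step 4: proof of (a).* Let $n\le c_*r$. It remains to treat the realizations with $n+H>2c_*r$, for which $H>c_*r$. By (5), $t\lambda_r\le c_*$. Then (6), with $c_2/\lambda_r$ in place of $s$, gives $1/\lambda_r\le Ct(r/n)^m$. By (14),
$$\ell_K-\inf_k\ell_k\le Ctn\,(H/n)^{m+1}.$$
So the final bound in (18) holds for every realization, and taking expectations gives (11). If $H\le n$, Step 2 gives $K\le Ct$. Finally, $\mathbb P(H>n)\le C\Delta^2$ by Markov's inequality.

*Step 5: proof of (b).* Let $n>c_*r$. By (H1),
$$c_*<\frac{d(t)}r\le\int_0^1\min(1,C_0^2\,t\lambda_r\,u^{-2p})\,du .$$
The integral tends to zero with $t\lambda_r$. Thus $t\lambda_r\ge c$.

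Put $g_k=\psi_\kappa(k)-b_k$ with $\kappa=\lambda_rr^{2p}$. We have $W_\kappa\le r\omega(t)$, and both $d$ and $\psi_\kappa$ are bounded by $r\le Cn$. Hence (16), with a suitable $C_2$, now holds for all $k$.

For $k<K$, the inequality $\bar f_k<0$ implies $g_k\le2C_2G$, and so $f_k\le4C_2G$. If $K<\infty$, then $g_K\ge-2C_2G$. For $k\ge K$, Lemma 3(iv) and (7) then give
$$g_k\ge e^{-2\lambda_r(k-K)}g_K\ge-2C_2G,$$
and so $f_k\ge-4C_2G$. Combining these bounds with (14), we get
$$\ell_K-\inf_k\ell_k\le2\sum_{j_0\le k<K}(f_k)_++2\sum_{k\ge K}(-f_k)_+\le C\sum_{h\ge0}\min\{G,(r+H)e^{-\lambda_rh}\}\le Ct\,G\log(e+n/G).$$
The function $z\log(e+1/z)$ is increasing and concave, so Jensen's inequality gives (12). $\square$

We always have $\omega(t)\le C_0$. Furthermore, $\omega(t)\to0$ as $n\to\infty$ whenever the eigenvalues are initial segments of one sequence for which $\lambda_ii^{2p}$ converges. No source condition is imposed on $x^*$.

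We now return to the original choice $\hat\sigma=\sigma$. For $r\ge\sqrt M$, define the critical level
$$\Gamma=\tau\sigma^2t_M\,d(t_M),\qquad t_M=\min\{t\ge1:\ d(t)\ge\sqrt M\}.$$
Note that $d(t_M)=\max(d_1,\sqrt M)$. We consider sequences of problems in which $A$, $x^*$, $\tau$ and $\sigma$ may all vary, subject to:

**(H3)** (H1) and (H2) hold with fixed constants, $\hat\sigma=\sigma$, and $r/\sqrt M\to\infty$. The $\xi_j$ have one fixed distribution, with $\operatorname{Var}(\xi_1^2)>0$.

Gaussian noise is included. Under (H3) we have $M\to\infty$ and, by (5), $t_M\lambda_r\to0$. On $[1,1/\lambda_r]$, the function $d(t)$ is of order $t^{1/(2p)}$, $t\log(e/(t\lambda_r))$ or $tr^{1-2p}$, according as $p>1/2$, $p=1/2$ or $p<1/2$. Therefore

$$\frac\Gamma{\tau\sigma^2}\asymp\begin{cases}M^{p+1/2},&p>1/2,\\ M/\log(r/\sqrt M),&p=1/2,\\ Mr^{2p-1}+r^{1-2p},&p<1/2.\end{cases} \tag{19}$$

The next result shows that the dependence on $M$ in Theorem 6 is a property of the rule itself.

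**Theorem 7. Lower bounds.** *Assume (H3).*

*(a) If $d_1=o(\sqrt M)$, then $\liminf\mathcal E/\Gamma>0$ for every sequence of objects with $\mathcal R^*=O(\Gamma)$.*

*(b) Let $p>1/2$ and $\lambda_i=i^{-2p}$. Let $i_0$ be integers with $i_0/\sqrt M\to\infty$ and $i_0/r\to0$. Then there are objects for which, eventually, $n_*\asymp i_0$ and $\mathcal E\asymp\mathcal R^*M/n_*^2$.*

PROOF. All statements are meant for large $M$. By the central limit theorem, $\eta/\sqrt M$ has a non-degenerate normal limit.

(a) For a fixed $L_0\ge1$, the value $t=L_0t_M$ is admissible, and $n=d(t)\in[\sqrt M,L_0\sqrt M]$. By (6), we can choose integers $k_1\ge5t/c_1$ and $k_2>2k_1$, both $O(t_M)$, such that
$$c_1d(k_1)\ge8n,\qquad c_1d(k_2)\ge16\bar n,\qquad\text{where }\bar n=d(2k_1).$$
Then $\sqrt M\le n\le\bar n=O(\sqrt M)$. We use Lemma 4 with $\varepsilon=M^{-1/4}$, so that $H_0/\sqrt M\to0$ in probability. The event
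$$\{-4\bar n\le\eta\le-3\bar n,\ \ H_0\le\sqrt M/2\}$$
has probability bounded away from zero. On it, (5), (8), Lemma 3(i) and Lemma 5 give:

- $\bar f_k\le(3/2+\varepsilon)\bar n-3\bar n(1-2\bar n/M)<0$ for $k\le2k_1$;
- $\bar f_{k_2}\ge8\bar n-3n-4\bar n>0$;
- $f_k\ge4n-3n=n$ for $k_1\le k\le k_2$.

Thus $2k_1<K\le k_2$ and $\ell_K-\ell_{k_1}\ge2k_1n\ge\Gamma$.

(b) Let $k_1=\lceil i_0^{2p}\rceil$. Take for $x^*$ a multiple of the $i_0$-th right singular vector such that $g_k=\psi_1(k)-b_k$ vanishes at $k_1$. Then $b_{k_1}\asymp i_0$ and $B_{k_1}\asymp k_1i_0$. By Lemma 3(iii) and $|\chi(z)|\le C\min(1,z)$, the sequence $g_k$ increases up to $2k_1$, with
$$g_{k+1}-g_k\asymp i_0/k_1\qquad(k_1\le k<2k_1).$$

The variance of $x_{k_1}$ is at most $k_1d(k_1)$. Earlier iterates have squared bias at least $B_{k_1}$, and later ones have variance at least $ck_1i_0$ by (10). Hence $\mathcal R^*\asymp k_1i_0$ and $n_*\asymp i_0$. The upper bound on $\mathcal E$ now follows from (11), where $\omega(t_*)=0$.

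For the lower bound, use Lemma 4 with $\varepsilon=i_0^{-1/2}$. For $k\le2k_1$, both $f_k$ and $\bar f_k-\eta\operatorname{tr}(Q^k)/M$ differ from $g_k$ by at most $\varepsilon|g_k|+C\sqrt{i_0}+H_0$. Since $i_0=o(M)$, the event
$$\{-2\sqrt M\le\eta\le-\sqrt M,\ \ C\sqrt{i_0}+H_0\le\sqrt M/10\}$$
has probability bounded away from zero, by a constant that may depend on the noise distribution. On this event $K\le2k_1$, because $g_{2k_1}\asymp i_0$. Moreover, for $k\le2k_1$, we have $\bar f_k<0$ if $g_k\le\sqrt M/2$, and $f_k\ge\sqrt M/8$ if $g_k\ge\sqrt M/4$. At least $c\sqrt M\,k_1/i_0$ indices satisfy both conditions. Summing $f_k$ from the first of them up to $K-1$ gives
$$\ell_K-\inf_k\ell_k\ge cMk_1/i_0\asymp\mathcal R^*M/n_*^2.\qquad\square$$

The upper and lower bounds combine into the following form of the regularization property.

**Theorem 8. Regularization.** *Assume (H1), (H2), $\hat\sigma=\sigma$ and $r\ge\sqrt M$. Then, for every object,*
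$$\mathbb E\|x_K-x^*\|^2\le C(\mathcal R^*+\Gamma). \tag{20}$$
*Along any sequence of problems satisfying (H3), the following equivalences hold.*

*(a) If $\mathcal R^*\to0$ and $\tau\sigma^2d_1\to0$, then*
$$\mathbb E\|x_K-x^*\|^2\to0\quad\Longleftrightarrow\quad\Gamma\to0 .$$

*(b) If $t_*\to\infty$ and $\omega(t_*)\to0$, then*
$$\mathbb E\|x_K-x^*\|^2=\mathbb E\inf_k\|x_k-x^*\|^2+o(\mathcal R^*)\quad\Longleftrightarrow\quad\Gamma=o(\mathcal R^*).$$
*In that case, $\mathbb E\|x_K-x^*\|^2\le(1+o(1))\,\mathcal R^*$.*

PROOF. For $t=\max(t_*,t_M)$ we have $\Delta\le C$ and $t\,d(t)\le\max(\mathcal R^*,\Gamma)$. Theorem 6 then gives (20), and hence sufficiency in (a).

Suppose that $\Gamma=o(\mathcal R^*)$. Since $d(t)/t$ is non-increasing, $t_*/t_M\to\infty$. Then (6) and $t_M\lambda_r\to0$ give
$$\frac{n_*}{\max(d_1,\sqrt M)}=\frac{d(t_*)}{d(t_M)}\to\infty .$$
So $\Delta\to0$ for $t=t_*$, and Theorem 6 gives sufficiency in (b).

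Conversely, suppose that the condition on $\Gamma$ fails in (a) or in (b). In either case there is a subsequence along which $\mathcal R^*=O(\Gamma)$ and $\Gamma/(\tau\sigma^2d_1)\to\infty$. As $d(t_M)\le t_Md_1$, it follows that $t_M\to\infty$. Hence $d(t_M)=\sqrt M$ and, by (6), $d_1=o(\sqrt M)$. Theorem 7(a) gives $\liminf\mathcal E/\Gamma>0$ along the subsequence. Therefore the left-hand statement fails as well. $\square$

## 3. Examples

We apply the results to deconvolution, numerical differentiation and the Radon transform. Throughout, $M$ is large, (H2) holds, $t_*>1$ and $n_*\le c_*r$. Unless stated otherwise, $\hat\sigma=\sigma$.

The first problem is a periodic convolution restricted to the $M$ lowest Fourier modes, with multipliers of modulus $(1+|j|)^{-p}$, $p>1/2$, and $\tau=1$. Here $\lambda_ii^{2p}=4^p+O(1/i)$, so $\omega(t_*)\le Cn_*^{-1/2}$. For $n_*\ge\sqrt M$, Theorem 6 gives
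$$\mathcal E\le C\mathcal R^*M/n_*^2 .$$
If instead $\hat\sigma^2=\|y^\sigma-y^*\|^2/M$ is available, then $\mathcal E\le C\mathcal R^*/n_*$, however large $M$ is.

The second problem is numerical differentiation, with $A_{ij}=1/M$ for $1\le j\le i\le M$, $A_{ij}=0$ otherwise, and $\tau=1$. The singular values are $\big(2M\sin\frac{(2i-1)\pi}{4M+2}\big)^{-1}$. Hence $p=1$ and $\lambda_ii^2=\pi^{-2}+O(1/i+i^2/M^2)$. The power law is inaccurate at the end of the spectrum, but those eigenvalues have little weight in $W_\kappa$. Indeed, $W_{\pi^{-2}}(t_*)\le C(\log(2+n_*)+n_*^2/M)$. For $n_*\ge\sqrt M$ we obtain
$$\mathcal E\le C\mathcal R^*\big(M/n_*^2+n_*^2/M^2\big).$$

The third problem is the planar Radon transform, whose singular values in the standard weighted spaces are of order $i^{-1/4}$ [18]. Consider any discretization that satisfies (H1) with $p=1/4$ and has $r\asymp M$. Then $d(t)\asymp t\sqrt M$ on $[1,1/\lambda_r]$ and $\omega(t_*)=0$, so $\Delta\le C/t_*$ and
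$$\mathcal E\le C\mathcal R^*/t_*^2 .$$
In this range the RDP is asymptotically as good as the best iterate as soon as $t_*\to\infty$.

Finally, suppose that the grid is refined at a fixed noise level per sample, so that $r\asymp M$ and $\tau\sigma^2\asymp1/M$. Assume (H3) and $\mathcal R^*\to0$. Since $d_1=o(M)$, Theorem 8(a) and (19) show that the RDP converges if and only if $p\le1/2$.

## 4. Conclusion

For polynomially decaying singular values, we replaced the qualitative regularization property of the RDP with a non-asymptotic comparison against the best iterate for the observed data. Under the hypotheses of Theorem 8, the single quantity $\Gamma$ decides both whether the rule converges and whether its excess error is negligible. The restriction in terms of $M$ comes from the mismatch between $M\sigma^2$ and the actual squared noise norm, and it disappears when that norm is known. Severely ill-posed problems are not covered, and we do not claim that the rate in (12) is optimal.
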